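# The Price of Using an Exposure Mapping as Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an experiment with interference, an exposure mapping can be trusted, or it can serve as side information for a confidence bound whose coverage requires only that full treatment is best. We ask how much accuracy the second choice gives up when the mapping happens to be correct. We first show, for every design and mapping on $N$ units, that if any trusting method has error $N^{-1/2+\epsilon}$, then an explicit side-information bound has error $O(\epsilon^2)$. Root-$N$ error becomes at most $O(1/\log^2N)$. We then show that no method can improve the order $\epsilon^2$, even under Bernoulli randomization with outcomes that are monotone in every treatment. The exponent $1/2$ is therefore critical: a trusted rate of $N^{-1/2+o(1)}$ guarantees consistency without trust, and no slower polynomial rate does.

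**Keywords:** causal inference, interference, exposure model, misspecification, negative weights, minimax confidence bounds

## 1 Introduction

Network experiments are commonly analyzed through an exposure mapping, which specifies the features of the treatment assignment that matter to each unit (Aronow and Samii, 2017). Because the mapping is rarely known, Choi (2018), building on Choi (2017), proposed using it only as side information. His upper confidence bound for the mean outcome under full treatment tolerates an incorrect mapping, provided that full treatment minimizes every outcome.

It is natural to expect that such a method loses accuracy only when the mapping is poor. This is true, up to constants, under Choi's condition that each neighborhood overlaps a bounded number of others. That condition fails when a few units neighbor many others. The best use of a correct mapping may then require negative weights, and these endanger coverage when the mapping is wrong.

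In this paper we determine how much can be lost *when the mapping is correct*. Among experiments in which trusting the mapping gives error at most $N^{-1/2+\epsilon}$, the worst-case error of the best side-information bound is of order $\epsilon^2$. This holds uniformly for $C/\sqrt{\log N}\le\epsilon\le1/2$, and it compares all procedures, whether linear or not. For fixed $\epsilon$, the error need not vanish as $N$ grows.

Other approaches to misspecification limit its size or dependence (Leung, 2022; Sävje, 2024; Schröder et al., 2026), and Gao et al. (2026) prove impossibility results for testing an exposure model. The closest minimax results are those of Kandiros et al. (2026) and Karwa and Airoldi (2026), both of which assume a correct mapping. The tension between negative weights and robustness is familiar in covariate balancing (Ben-Michael et al., 2021; Arbour et al., 2025). To our knowledge, earlier work neither guarantees side-information accuracy in terms of trusted accuracy, nor shows that all side-information bounds can fail under a correct mapping.

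Section 2 gives an example and states the problem. Section 3 constructs the confidence bound and bounds its error. Section 4 gives the lower bounds. The proofs follow in the appendices.

## 2 Motivating Example and Problem Formulation

### 2.1 Motivating Example

Suppose that schools receive a deworming treatment independently with probability $1/2$. Each small school has three neighbors, drawn from a short list of large schools that we call hubs. A small school counts as exposed if it is treated along with at least two of its neighbors.

The exposed schools overrepresent the neighbors of whichever hubs were treated, and adding more small schools does not remove this imbalance. Nonnegative weights cannot remove it either, since every exposed school has at least two thirds of its neighbors treated.

Now give an exposed school weight $8$ if exactly two of its neighbors are treated, and weight $-8$ if all three are. Each weight has mean one conditional on the treatment of any single hub. Schools sharing at most one hub therefore have uncorrelated weights.

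If the mapping is wrong, however, reinfection may raise the counts at the negatively weighted schools and pull the estimate below the truth. The question is whether a more elaborate method can keep the gain without this risk.

### 2.2 Problem Formulation

Let the assignment $X\in\{0,1\}^N$, $N\ge2$, have any known distribution. The outcomes are $Y_i=f_i(X)$, for fixed unknown functions $f_i:\{0,1\}^N\to[0,1]$. Writing $\mathbf 1$ for full treatment, we seek an upper confidence bound on
$$\bar\theta=\frac1N\sum_{i=1}^N\theta_i,\qquad\text{where }\theta_i=f_i(\mathbf 1).$$
A bar will always denote an average over the units.

The analyst chooses exposure indicators $Z_i(x)\in\{0,1\}$ with $Z_i(\mathbf 1)=1$, where $Z_i$ depends on the treatments in a neighborhood $\eta_i$ containing $i$. An example, used by Choi (2018), is the threshold mapping
$$Z_i(x)=x_i\cdot1\Big\{\sum_{j\in\eta_i}x_j\ge d_{\min}\Big\}.\tag{1}$$
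An *experiment* consists of a design and a mapping. We consider two assumptions.

**Assumption 1 (full treatment is best).** $f_i(x)\ge\theta_i$ for all $i$ and $x$.

**Assumption 2 (the mapping is correct).** Each $f_i(x)$ depends on $x$ only through $Z_i(x)$. In particular, $Y_i=\theta_i$ for exposed units.

**Measuring accuracy.** Following the literature on honest confidence intervals (Low, 1997; Armstrong and Kolesár, 2018), we require coverage on a class of models and measure accuracy on a subclass. Given a class $\mathcal F$, let $r(\alpha;\mathcal F)$ be the infimum of those $r\ge0$ for which some statistic $U(X,Y)$, possibly randomized, satisfies
$$\begin{aligned}
\mathbb P_f(U<\bar\theta)&\le\alpha&&\text{for all }f\in\mathcal F,\\
\mathbb P_f(U>\bar\theta+r)&\le\alpha&&\text{for all }f\in\mathcal F\text{ satisfying Assumption 2}.
\end{aligned}$$
We use three classes:

- $r_{\rm trust}(\alpha)$ uses the models satisfying both assumptions.
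- $r_{\rm side}(\alpha)$ uses all models satisfying Assumption 1.
- $r_{\rm mono}(\alpha)$ uses the models in which every $f_i$ is nonincreasing in every treatment.

Both $r_{\rm trust}$ and $r_{\rm mono}$ are at most $r_{\rm side}$. All three measure error under a correct mapping, so they differ only in where coverage is required. Throughout, $C_\alpha$ denotes a constant depending only on $\alpha$.

## 3 Methodology

This section proceeds in three steps, followed by a discussion.

1. Section 3.1 defines a bound $\mathrm{CI}^+$, formed from nonnegative weights and a margin.
2. Section 3.2 establishes its coverage for every $N$.
3. Section 3.3 shows that the margin is small whenever any trusting method is nearly root-$N$ accurate.

### 3.1 A Confidence Bound with Nonnegative Weights

Let $\mathcal K$ be the set of $N\times N$ matrices $(I+\Sigma)/2$, where $\Sigma$ is positive semidefinite with diagonal entries at most one. For $K\in\mathcal K$, define
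$$s_K^2(x)=\min\Big\{(w-\mathbf 1/N)^TK(w-\mathbf 1/N):\ w\ge0,\ \ w_i=0\text{ if }Z_i(x)=0\Big\}.\tag{2}$$
The minimizer is unique because $K\succeq I/2$. Taking $w=0$ shows that $s_K\le1$.

Let $\Omega$ be the set of assignments that leave some unit unexposed. Then $s_K^2\ge1/(2N^2)$ on $\Omega$, and $s_K=0$ elsewhere. Choose
$$K^*\in\arg\max_{K\in\mathcal K}\ \sum_{x\in\Omega}\mathbb P(X=x)\log s_K^2(x).\tag{3}$$
This maximizes a continuous concave function over a compact convex set. Write $s=s_{K^*}$, and let $w(x)$ be the corresponding minimizer in (2). The proposed bound is
$$\mathrm{CI}^+=\frac12+\sum_{i=1}^Nw_i(X)\Big(Y_i-\frac12\Big)+\frac{s(X)}{\sqrt{2\alpha}}.$$

The idea of deriving weights from a least favorable semidefinite matrix is taken from Chen, Valiant and Valiant (2020). We add the sign constraint and the logarithm, which plays the same role as in log-optimal portfolio selection.

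### 3.2 Coverage of $\mathrm{CI}^+$

**Theorem 1.** *In every experiment, under Assumption 1, with probability at least $1-\alpha$,*
$$0\le\mathrm{CI}^+-\bar\theta\le\sum_{i=1}^Nw_i(X)(Y_i-\theta_i)+\sqrt{2/\alpha}\;s(X).$$
*The sum on the right is zero under Assumption 2.*

The exposure probabilities may be unequal, and the neighborhoods may overlap arbitrarily.

### 3.3 Bounding the Margin Using the Trusted Error

Our first main result controls $s(X)$ using only the existence of an accurate trusting method.

**Theorem 2.** *In every experiment and for all $\alpha,\gamma\in(0,1)$, with probability at least $1-2\alpha-\gamma$,*
$$s(X)\le5\left(\frac{\log\big(24+864\,\gamma^{-3/2}\sqrt N\,r_{\rm trust}(\alpha)\big)}{\log N}\right)^2.$$

**Corollary 1.** *In every experiment and for $\alpha<1/4$,*
$$r_{\rm side}(4\alpha)\le C_\alpha\left(\frac{\log\big(2+\sqrt N\,r_{\rm trust}(\alpha)\big)}{\log N}\right)^2.$$
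*This error is achieved by $\mathrm{CI}^+$, whose coverage is at least $1-\alpha$.*

The idea of the proof is as follows. A margin $s$ yields a hard-to-detect perturbation of $\theta$ that raises its mean without raising any exposed entry. This need not trouble a trusting analyst, who sees the exposed entries exactly and can extrapolate from their decrease.

We apply to the perturbation a Chebyshev polynomial of degree about $\log N$. The exposed entries stay bounded, while the mean grows to $N^{c\sqrt s}$. The exposed entries can then be set exactly to zero, at the cost of rescaling by $N^{-1/2}$. The result defeats the trusting analyst as well.

### 3.4 Discussion

**Bounded overlap.** Suppose that treatments are independent, $\mathbb P(Z_i=1)=p$, and each neighborhood meets at most $D$ others. Substituting $w_i=Z_i/(Np)$ in (2) gives $\mathbb Es^2(X)\le(D+1)/(Np)$. Thus $\mathrm{CI}^+$ keeps the root-$N$ rate in the setting of Choi (2018). It needs a known outcome range and does not estimate a variance, so his asymptotic bound may be shorter there.

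**Computation.** The design in (3) may be replaced by the empirical distribution of $X$ and $B-1$ independent simulated assignments, with the maximizer $\hat K$ chosen without regard to their order. Given this distribution, $X$ is a draw from it, so Theorem 1 still holds exactly.

The resulting margin $\hat s$ is comparable to $s$. Put $\beta=(w-\mathbf 1/N)/s$ on $\Omega$ and $\beta=0$ elsewhere. Then $\|\beta\|^2\le2$ and $\hat s^2/s^2\le\beta^T\hat K\beta$, reading $0/0$ as $0$. The empirical mean of $\beta\beta^T$ has expected Frobenius error at most $2/\sqrt B$, and $\|\hat K\|_F\le N$. Exchangeability and inequality (6) below give
$$\mathbb E[\hat s^2(X)/s^2(X)]\le1+2N/\sqrt B.$$
A concave program with $B=4N^2$ terms therefore suffices.

## 4 How much accuracy can be lost?

Corollary 1 turns a polynomial rate into at best a logarithmic one. We now show that a loss of this kind is unavoidable. All experiments in this section use independent Bernoulli$(1/2)$ treatments and mappings that are nondecreasing in every treatment.

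### 4.1 A Matching Lower Bound

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Fix $\alpha\in(0,1)$, let $N$ be sufficiently large, and let $C_\alpha/\sqrt{\log N}\le\epsilon\le1/2$. There is an experiment, with equal exposure probabilities and neighborhoods of size $O(\log N)$, in which*
$$r_{\rm trust}(\alpha)\le N^{-1/2+\epsilon}\qquad\text{and}\qquad r_{\rm side}(0.4)\ge c\,\epsilon^2.$$
*If $\epsilon\ge C_\alpha(\log N)^{-1/4}$, then also $r_{\rm mono}(0.4)\ge c\,\epsilon^2$.*

Combining this with Corollary 1, for $\alpha\le0.1$ and $\epsilon$ in the stated range,
$$c\,\epsilon^2\ \le\ \sup\Big\{r_{\rm side}(4\alpha):\ r_{\rm trust}(\alpha)\le N^{-1/2+\epsilon}\Big\}\ \le\ C_\alpha\,\epsilon^2,\tag{4}$$
where the supremum is over all experiments on $N$ units.

Even exact root-$N$ accuracy under trust guarantees no polynomial rate without it.

**Corollary 2.** *For each $\alpha\in(0,1)$ and all large $N$, there is an experiment in which*
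$$r_{\rm trust}(\alpha)\le C_\alpha N^{-1/2}\qquad\text{and}\qquad r_{\rm side}(0.4)\ge\exp\big(-C_\alpha\sqrt{\log N}\big).$$

### 4.2 The Threshold Mapping

In Theorem 3, a unit is exposed when either of two groups of neighbors is sufficiently treated. Inconsistency also occurs for the simpler mapping (1).

**Theorem 4.** *Fix $\epsilon\in(0,1/2)$ and $\alpha\in(0,1)$. For all large $N$, there are neighborhoods of a common size $O(\log N)$ and a threshold $d_{\min}$ for which the mapping (1) satisfies*
$$r_{\rm trust}(\alpha)\le N^{-1/2+\epsilon}\qquad\text{and}\qquad r_{\rm mono}(0.4)\ge c_\epsilon>0,$$
*where $c_\epsilon$ depends only on $\epsilon$. The lower bound persists if coverage is required only when each $Y_i$ is a nonincreasing function of $X_i$ and of the number of treated neighbors of $i$.*

In the last statement, the analyst knows the network and knows that only the number of treated neighbors matters. Doubting that the response is a step at $d_{\min}$ is enough to prevent consistency.

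### 4.3 Discussion

These results describe worst cases. The hard networks have hubs, and we have not tried to obtain constants useful at practical sample sizes. For a given experiment, the distribution of $s(X)$ can be examined before any outcomes are collected.

We have not determined the sharp price for $\epsilon$ below the order $1/\sqrt{\log N}$. At the root-$N$ endpoint, Corollaries 1 and 2 place it between $\exp(-C_\alpha\sqrt{\log N})$ and $C_\alpha/\log^2N$. The sharp dependence on $\epsilon$ within the family (1) also remains open.

# Supplemental Materials

## A Proof of Theorems 1 and 2 and Corollary 1

The proof of Theorem 2, and of every lower bound, uses Lemma 1, which is proven in Section A.1.

A *shift* of size $\delta>0$ on a set $E$ of assignments is an array $a_i(x)=\langle u(x),v_i\rangle$, with all vectors in the unit ball of a Euclidean space, such that for every $x\in E$,
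$$a_i(x)\le0\ \text{ if }Z_i(x)=1,\qquad\bar a(x)\ge\delta,\qquad\frac1N\sum_i|a_i(x)|\le3\,\bar a(x).\tag{5}$$

**Lemma 1.** *Suppose there is a shift of size $\delta$ on $E$, and $\mathbb P(X\in E)\ge2\alpha+\gamma$ with $\gamma\in(0,1)$. Then $r_{\rm side}(\alpha)\ge\gamma^{3/2}\delta/18$. The same lower bound holds*

*(a) for $r_{\rm trust}(\alpha)$, if $a_i(x)=0$ whenever $x\in E$ and $Z_i(x)=1$;*

*(b) for $r_{\rm mono}(\alpha)$, if each $Z_i$ is nondecreasing and $a_i$ is nondecreasing on $\{x:Z_i(x)=1\}$.*

**Proof of Theorem 1.** Let $b(x)=w(x)-\mathbf 1/N$. The minimizers in (2) are unique and lie in a fixed compact set. By Danskin's envelope theorem, the derivative of $s_K^2(x)$ at $K^*$ in the direction $K-K^*$ is $b^TKb-s^2$. Optimality in (3) therefore gives
$$\mathbb E\left[\frac{b^TKb}{s^2};\ X\in\Omega\right]\le1\qquad\text{for all }K\in\mathcal K.\tag{6}$$

Let $y=2\theta-\mathbf 1$. Taking $K=(I+yy^T)/2$ yields $\mathbb E[(b^Ty)^2/s^2;\,X\in\Omega]\le2$. Off $\Omega$ we have $b=0$. By Markov's inequality, $|b^Ty|/2\le s/\sqrt{2\alpha}$ with probability at least $1-\alpha$. Finally,
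$$\mathrm{CI}^+-\bar\theta=w^T(Y-\theta)+\frac{b^Ty}2+\frac s{\sqrt{2\alpha}}.$$
The first term is nonnegative under Assumption 1, and zero under Assumption 2. ∎

**Proof of Theorem 2.** Write
$$r=r_{\rm trust}(\alpha),\qquad A=24+864\gamma^{-3/2}\sqrt N\,r,\qquad s_0=5(\log A/\log N)^2.$$
Suppose, for a contradiction, that $E=\{x:s(x)\ge s_0\}$ has probability at least $2\alpha+\gamma$. Then $s_0\le1$, which forces $N>36$.

*Step 1: a separating direction.* Write $K^*_{ij}=\langle v_i,v_j\rangle$, so that $\|v_i\|\le1$. Fix $x\in E$. By (2), $\pi=\sum_iw_i(x)v_i$ is the projection of $\bar v$ onto the cone generated by the exposed $v_i$, and $\|\bar v-\pi\|=s(x)$.

Let $u=(\bar v-\pi)/s(x)$ and $a_i=\langle u,v_i\rangle\in[-1,1]$. The optimality conditions for projection onto a cone give $a_i\le0$ for exposed $i$, and $\langle u,\pi\rangle=0$. Hence $\bar a=s(x)$.

*Step 2: a polynomial.* Let $k=\lfloor\log N/(2\log6)\rfloor\ge1$, let $T_k$ be the Chebyshev polynomial of degree $k$, and put
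$$Q(t)=\frac{1+T_k(1+2t)}2=\sum_{j=0}^kq_jt^j.$$
The roots of $T_k(1+2t)$ are negative and its leading coefficient is positive, so every $q_j\ge0$. On $[-1,0]$ we have $0\le Q\le1$. For $t\ge0$ we have $Q(t)=\cosh^2(k\operatorname{arsinh}\sqrt t)$. In particular, $Q(0)=1$ and $Q(1)\le6^k\le\sqrt N$.

Let $y=\operatorname{arsinh}\sqrt{s_0}$. Since $s_0\le1$, we have $y\ge0.88\sqrt{s_0}$ and $e^{2y}<6$. Using $2k\ge\log N/\log6-2$,
$$Q(s_0)\ge\frac{e^{2ky}}4\ge\frac{N^{0.49\sqrt{s_0}}}{24}>\frac A{24}=1+36\gamma^{-3/2}\sqrt N\,r.\tag{7}$$

*Step 3: a shift that vanishes on the exposed units.* We use tensor powers, as in Krivine's proof of Grothendieck's inequality (see Alon and Naor, 2006). Valiant (2015) also uses Chebyshev embeddings to amplify inner products.

Let $\phi(z)=(\sqrt{q_j}\,z^{\otimes j})_{j=0}^k$, so that $\langle\phi(z),\phi(z')\rangle=Q(\langle z,z'\rangle)$. With $\mathbf e_i$ the standard basis of $\mathbb R^N$, define
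$$v_i'=\frac1{\sqrt2}\Big(\frac{\phi(v_i)}{\sqrt{Q(1)}},\ \mathbf e_i\Big),\qquad u'(x)=\frac1{\sqrt{2N}}\Big(\sqrt{Q(1)}\,\phi(u),\ -\sum_lZ_l(x)Q(a_l)\,\mathbf e_l\Big).$$
Set $u'=0$ off $E$. Then $\|v_i'\|\le1$. Since $0\le Q(a_l)\le1$ for exposed $l$, we also have $\|u'\|^2\le(Q(1)^2+N)/(2N)\le1$. On $E$,
$$a_i'(x):=\langle u'(x),v_i'\rangle=\frac{(1-Z_i(x))\,Q(a_i)}{2\sqrt N}.$$
These numbers are nonnegative, and they vanish for exposed units.

A unit with $a_i>0$ is unexposed, so $2\sqrt N\,a_i'\ge Q(\max(a_i,0))-1$ for every $i$. The right side is convex and nondecreasing in $a_i$. By Jensen's inequality and (7),
$$\overline{a'}(x)\ge\delta:=\frac{Q(s_0)-1}{2\sqrt N}>18\gamma^{-3/2}r.$$
Thus $a'$ is a shift of size $\delta$ on $E$. Lemma 1(a) gives $r\ge\gamma^{3/2}\delta/18>r$, a contradiction. ∎

**Proof of Corollary 1.** Take $\gamma=\alpha$ in Theorem 2, and combine it with Theorem 1 by a union bound. ∎

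### A.1 Proof of Lemma 1

The proof uses a truncated Gaussian prior, a device also familiar from proofs of Grothendieck's inequality. Let $M=1+\sqrt{12/\gamma}$ and
$$\psi(t)=\frac12+\frac{\max(-M,\min(t,M))}{2M}.$$
For a vector $g$, put $G_i=\langle g,v_i\rangle$ and $\theta_i(g)=\psi(G_i)$. We define two models with full-treatment outcomes $\theta(g)$. In both, unexposed units have outcome 1. For exposed units, let
$$f_i^g(x)=\psi(G_i),\qquad\tilde f_i^g(x)=\psi\big(G_i+\gamma\max(-a_i(x),0)\cdot1\{x\ne\mathbf 1\}\big).$$
Then $f^g$ satisfies both assumptions, and $\tilde f^g$ satisfies Assumption 1. All units are exposed under full treatment, so (5) implies $\mathbf 1\notin E$. Consequently
$$\tilde f^g(x)=f^{g-\gamma u(x)}(x)\qquad\text{for }x\in E.\tag{8}$$
In case (a), we take $\tilde f^g=f^g$ instead, and (8) still holds. In case (b), both models are nonincreasing in $x$. In every case, both belong to the class on which coverage is required.

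Let $U$ have the required coverage, and let $g$ be standard Gaussian and independent of $X$. Coverage under $\tilde f^g$ and (8) give
$$\mathbb P\big(X\in E,\ U(X,f^{g-\gamma u(X)}(X))<\bar\theta(g)\big)\le\alpha.$$
Conditional on $X$, replacing $g$ by $g+\gamma u(X)$ changes its law by at most $\gamma/\sqrt{2\pi}<0.4\gamma$ in total variation. Therefore
$$\mathbb P\big(X\in E,\ U(X,f^g(X))<\bar\theta(g+\gamma u(X))\big)\le\alpha+0.4\gamma.\tag{9}$$

The slope of $\psi$ is $1/(2M)$ on $[-M,M]$ and zero elsewhere, and $|\gamma a_i|\le1$. Hence, for $x\in E$,
$$\bar\theta(g+\gamma u(x))-\bar\theta(g)\ge\frac\gamma{2M}\Big(\bar a(x)-\frac1N\sum_i|a_i(x)|\,1\{|G_i|>M-1\}\Big).$$
Chebyshev's inequality gives $\mathbb P(|G_i|>M-1)\le\gamma/12$. By (5), the subtracted average has mean at most $\gamma\bar a(x)/4$. It therefore exceeds $\bar a(x)/2$ with probability at most $\gamma/2$.

Combining this with (9), with probability at least $(2\alpha+\gamma)-\alpha-0.9\gamma>\alpha$,
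$$U(X,f^g(X))\ge\bar\theta(g)+\frac{\gamma\delta}{4M}\ge\bar\theta(g)+\frac{\gamma^{3/2}\delta}{18}.$$
This event then has probability greater than $\alpha$ for some fixed $g$. Since $f^g$ satisfies Assumption 2, the lemma follows. ∎

## B Proof of Theorem 3 and Corollary 2

The trusting estimator uses weights orthogonal to low-degree polynomials, evaluated on sets with limited overlap. This idea is related to the pattern matrix method of Sherstov (2011). The weights come from Lemma 2, which is proven in Section B.1.

**Lemma 2.** *Let $1\le\tau\le m$ be integers, and let $V$ be a sum of $k=16m$ independent uniform signs. There is a function $\omega$, vanishing on $[-2\tau,2\tau]$, such that $\mathbb E[\omega(V)P(V)]=\mathbb EP(V)$ for all polynomials $P$ of degree less than $2m$, and $\operatorname{Var}\omega(V)\le k^2e^{12\tau}$.*

**Proof of Theorem 3.** Let
$$m=\lceil2\log N\rceil,\qquad k=16m,\qquad n=2k,\qquad\tau=\lfloor\epsilon\log N/12\rfloor\le m.$$
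For large enough $C_\alpha\ge1$, the first condition on $\epsilon$ gives $\tau^2\ge n\max(200,2/\alpha)$. The second gives in addition $\tau^2\ge80n^{3/2}$.

*Step 1: the experiment.* Call the first $n$ units hubs, and divide them into $k$ pairs. Give each unit $i$ a set $J_i$ containing one hub from each pair, with $|J_i\cap J_l|\le3k/4$ for $i\ne l$. Such sets exist: under independent uniform choices, Hoeffding's inequality bounds the failure probability for each pair of units by $e^{-k/8}\le N^{-4}$.

Let $\sigma_j=2X_j-1$ for $j\le n$. Let $S_i$ be the sum of $\sigma_j$ over $J_i$, let $S_i'$ be the sum over the other hubs, and let $S=S_i+S_i'$ be the total. Define
$$Z_i=1\{\max(S_i,S_i')>\tau\}.$$
These mappings are nondecreasing, equal one under full treatment, and have a common exposure probability.

*Step 2: the trusted error.* Take $\omega$ from Lemma 2. The $j$th elementary symmetric polynomial in $k$ signs is a polynomial of degree $j$ in their sum. By symmetry and Lemma 2, the Fourier expansion of $\omega(S_i)$ therefore has the form
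$$\omega(S_i)=1+\sum_{A\subseteq J_i,\ |A|\ge2m}c_{|A|}\prod_{j\in A}\sigma_j.$$
For $i\ne l$, it follows that
$$0\le\operatorname{Cov}(\omega(S_i),\omega(S_l))=\sum_{j\ge2m}c_j^2\binom{|J_i\cap J_l|}j\le(3/4)^{2m}\operatorname{Var}\omega(V)\le\frac{\operatorname{Var}\omega(V)}N.$$
Thus $N^{-1}\sum_i\omega(S_i)\theta_i$ has mean $\bar\theta$ and variance at most $2k^2N^{\epsilon-1}$. Put $r=N^{-1/2+\epsilon}$. The error of this average exceeds $r/2$ with probability at most $8k^2N^{-\epsilon}$, which is below $\alpha/2$ for large $N$.

We also have $|S|\le\tau$ with probability at least $1-n/\tau^2\ge1-\alpha/2$. On that event, $\omega(S_i)\ne0$ implies $S_i>2\tau$ or $S_i'>\tau$, so only exposed units receive weight. The statistic $U=N^{-1}\sum_i\omega(S_i)Y_i+r/2$ therefore shows that $r_{\rm trust}(\alpha)\le r$.

*Step 3: a shift.* Write $\Delta_i=S_i-S_i'=\langle y_i,\sigma\rangle$, where $y_i\in\{-1,1\}^n$. Let $\lambda=0$ for the claim about $r_{\rm side}$, and $\lambda=2n$ for the claim about $r_{\rm mono}$. Define
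$$H=\frac{\tau^2}2+\lambda S,\qquad a_i=\frac{H-\Delta_i^2}{5n^2}.$$
Then $a_i=\langle u,v_i\rangle$ for
$$v_i=\frac1{\sqrt2}\Big(1,\frac{y_i\otimes y_i}n\Big),\qquad u=\frac{\sqrt2}{5n^2}\big(H,\,-n\,\sigma\otimes\sigma\big).$$
Both vectors lie in the unit ball, since $|H|\le2.5n^2$.

Let $E$ be the event that $S^2\le25n$ and $\overline{\Delta^2}\le25n$. Both quantities have mean $n$, so $\mathbb P(E)\ge0.92$. On $E$, our conditions on $\tau$ give
$$|S|\le\tau,\qquad\tfrac38\tau^2\le H\le\tfrac58\tau^2,\qquad\overline{\Delta^2}\le\tfrac18\tau^2.$$
An exposed unit then has $|\Delta_i|=2\max(S_i,S_i')-S>\tau$, and hence $a_i<0$. With $\delta=\tau^2/(20n^2)$, we also have $\bar a\ge\delta$ and $\overline{|a|}\le3\delta$. So (5) holds.

The ratio $\tau/n$ is at least an absolute constant times $\epsilon$. Lemma 1, at level $0.4$ with $\gamma=0.1$, gives $r_{\rm side}(0.4)\ge c\epsilon^2$.

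When $\lambda=2n$, treating one more hub increases $H$ by $4n$ and changes $\Delta_i^2$ by at most $4n$. Each $a_i$ is then nondecreasing, and Lemma 1(b) applies. ∎

**Proof of Corollary 2.** Let $C$ be the constant of Theorem 3 at level $\alpha/2$. Use the experiment above on $N_0=\lfloor Ne^{-2C\sqrt{\log N}}\rfloor$ of the units, with $\epsilon=C/\sqrt{\log N_0}$. For the remaining units, let $Z_i=X_i$.

By Step 2, with probability at least $1-\alpha/2$, the total of $\theta_i$ over the first group can be estimated to within $N_0^{1/2+\epsilon}\le\sqrt N$. For the second group, $\sum2X_iY_i$ is unbiased under Assumption 2 and has variance at most $N$. This gives the bound on $r_{\rm trust}$.

Extend the shift of Step 3, with $\lambda=0$, by setting $v_i=0$ in the second group. Its size becomes $\delta N_0/N$, where $\delta$ is of order $1/\log N$. Lemma 1 gives the bound on $r_{\rm side}$. ∎

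### B.1 Proof of Lemma 2

We work on the scale of the integer $V/2$, and write $\mu$ for its probability mass function. We will move the mass of $\{|z|\le\tau\}$ to the nodes $\pm\mathcal Y$, where
$$\mathcal Y=\{\tau+1,\tau+2,\ldots,2\tau\}\cup\{2\tau+2,2\tau+4,\ldots,2m\}$$
has $m$ elements. For $y\in\mathcal Y$, let
$$\ell_y(z)=\prod_{t\in\mathcal Y\setminus\{y\}}\frac{t^2-z^2}{t^2-y^2},\qquad\nu_y=\sum_{|z|\le\tau}\mu(z)\ell_y(z).$$
Set the weight to $0$ for $|z|\le\tau$, to $1+\nu_y/(2\mu(y))$ at $z=\pm y$, and to $1$ elsewhere. The moment identities hold for even polynomials by Lagrange interpolation in $z^2$, and for odd polynomials by symmetry.

Since all nodes exceed $\tau$, we have $|\nu_y|\le\Lambda_y:=|\ell_y(0)|$. Therefore
$$\operatorname{Var}\omega(V)\le1+\frac12\sum_{y\in\mathcal Y}\frac{\Lambda_y^2}{\mu(y)}.\tag{10}$$
We will use $\mu(0)\ge1/(k+1)$ and the following two estimates, valid for $y\le2m$ and $j\le m$:
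$$\frac{\mu(y)}{\mu(0)}=\prod_{t=1}^y\Big(1-\frac y{8m+t}\Big)\ge e^{-y^2/(4m)},$$
$$B_j:=\frac{(m!)^2}{(m-j)!\,(m+j)!}=\prod_{t=1}^j\Big(1-\frac j{m+t}\Big)\le e^{-j^2/(2m)}.$$

*Case 1: $y=2j$ with $\tau<j\le m$.* For the nodes $\{2,4,\ldots,2m\}$, the analogue of $\Lambda_y$ is
$$\prod_{t\le m,\ t\ne j}\frac{t^2}{|t^2-j^2|}=2B_j.$$
Replacing the node $2t$ by $\tau+t$, for $t=1,\ldots,\tau$, multiplies this by
$$\prod_{t=1}^\tau\Big(\frac{\tau+t}{2t}\Big)^2\cdot\prod_{t=1}^\tau\frac{y+2t}{y+\tau+t}\cdot\prod_{t=1}^\tau\frac{y-2t}{y-\tau-t}\le4^\tau\cdot1\cdot2^\tau.$$
Here the first product equals $\binom{2\tau}\tau^24^{-\tau}$, and each factor of the third is at most 2 because $y>2\tau$. Hence $\Lambda_y^2/\mu(y)\le4(k+1)64^\tau$.

*Case 2: $\tau<y\le2\tau$.* Each other node $t\le2\tau$ contributes at most $2\tau/|t-y|$ to $\Lambda_y$. Together these contribute at most
$$\frac{(2\tau)^{y-\tau-1}}{(y-\tau-1)!}\cdot\frac{(2\tau)^{2\tau-y}}{(2\tau-y)!}\le e^{4\tau}.$$
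The remaining nodes contribute at most
$$\prod_{j=\tau+1}^m\frac{j^2}{j^2-\tau^2}=\binom{2\tau}\tau B_\tau\le4^\tau.$$
Since $1/\mu(y)\le(k+1)e^\tau$, we obtain $\Lambda_y^2/\mu(y)\le(k+1)e^{9\tau}16^\tau$.

In both cases $\Lambda_y^2/\mu(y)\le(k+1)e^{12\tau}$. Substituting in (10) proves the lemma. ∎

## C Proof of Theorem 4

Let
$$t=\Big\lfloor\frac{\epsilon\log N}{16\log3}\Big\rfloor,\qquad k=8t,\qquad q=256\lceil3^{64/\epsilon}\rceil,\qquad n=kq.$$

*Step 1: the experiment.* Divide $n$ hubs into $k$ groups of size $q$. Give each non-hub a set $J_i$ containing one hub from each group, with all pairwise intersections of size at most $t$. Such sets exist for large $N$: under independent uniform choices, a given pair fails with probability at most $2^kq^{-t}\le N^{-2}$. For a hub $i$, let $J_i$ be any $k$ other hubs.

Take $\eta_i=J_i\cup\{i\}$ and $d_{\min}=7t+1$. If $D_i$ counts the untreated units in $J_i$, then $Z_i=X_i1\{D_i\le t\}$.

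*Step 2: the trusted error.* Let $y$ be uniform on $\{0,1\}^k$, and let $P(y)=\sum_{|A|\le t}c_A\prod_{j\in A}y_j$. Möbius inversion gives $c_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}P(1_B)$. Hence
$$\mathbb EP(y)=\sum_{|B|\le t}\nu_BP(1_B),\qquad\nu_B=\sum_{A\supseteq B,\ |A|\le t}(-1)^{|A\setminus B|}2^{-|A|},$$
and $|\nu_B|\le(3/2)^k$. Define $\omega(1_B)=2^k\nu_B$ for $|B|\le t$, and $\omega=0$ otherwise. Then $|\omega|\le3^k\le N^{\epsilon/2}$, and $\omega(y)$ has conditional mean one given any $t$ coordinates of $y$.

For a non-hub $i$, let $W_i=2X_i\,\omega((1-X_j)_{j\in J_i})$. These weights have mean one and vanish for unexposed units. Conditioning on the treatments in $J_i\cap J_l$ shows that they are pairwise uncorrelated.

Under Assumption 2, the estimate $N^{-1}\sum W_iY_i$, summed over non-hubs, thus has bias at most $n/N$ and variance at most $2N^{\epsilon-1}$. Chebyshev's inequality gives $r_{\rm trust}(\alpha)\le N^{-1/2+\epsilon}$ for large $N$.

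*Step 3: a shift.* Let $R_i=D_i(D_i-2t)$ and $a_i=R_i/(2kn)$. With $y_i=1_{J_i}/\sqrt k$ and $z=(1-x_j)_{j\le n}/\sqrt n$, we have $a_i=\langle u,v_i\rangle$ for the unit-ball vectors
$$v_i=\frac1{\sqrt2}(y_i\otimes y_i,\ y_i),\qquad u=\frac1{\sqrt2}\Big(z\otimes z,\ -\frac{2t}{\sqrt{kn}}\,z\Big).$$
On $\{Z_i=1\}$ we have $D_i\le t$, so $a_i$ is nonpositive and nondecreasing in $x$ there.

Each $D_i$ has mean $4t$ and variance $2t$, so $\mathbb P(D_i<3t)\le2/t$. Let $E$ be the event that at least half of the units have $D_i\ge3t$. By Markov's inequality, $\mathbb P(E)\ge1-4/t\ge0.9$ for large $N$.

We always have $R_i\ge-t^2$, and $R_i\ge3t^2$ when $D_i\ge3t$. On $E$, the positive parts of the $R_i$ therefore average at least $3t^2/2$, and the negative parts average at most $t^2/2$. It follows that $\bar R\ge t^2$ and $\overline{|R|}\le2\bar R$.

Thus $a$ is a shift of size $t^2/(2kn)=1/(128q)$. Lemma 1(b), at level $0.4$ with $\gamma=0.1$, gives a lower bound depending only on $\epsilon$.

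Finally, $a_i(\mathbf 1)=0$, so the outcomes $f_i^g$ and $\tilde f_i^g$ in the proof of Lemma 1 depend only on $x_i$ and $D_i$. This proves the last statement of the theorem. ∎
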